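# THE GEOMETRY OF MIXTURE LIKELIHOODS: A SHORT PROOF OF LINDSAY'S SIGN CHANGE THEOREM

Claude

*Autonomous unpublished manuscript*

For a univariate exponential family, Lindsay bounded the number of sign changes in the derivative of a nonnegative combination of likelihoods by means of certain integrated polynomials. Both parts of his theorem are obtained here by passing to the reciprocal of the combination and repeating a single application of the mean value theorem.

*Key words and phrases.* Mixture, maximum likelihood, sign changes, l'Hospital rule for oscillation.

**1. Introduction.** This paper returns to the main theorem of Lindsay (1983b), which concerns the nonparametric maximum likelihood estimator $\hat Q$ of a mixing distribution. Suppose that a sample from $f_Q(x)=\int f_\theta(x)\,dQ(\theta)$ takes the distinct values $y_1<\cdots<y_K$ with frequencies $n_1,\dots,n_K$, and write $\mathbf f_\theta=(f_\theta(y_1),\dots,f_\theta(y_K))$. In the theory of Lindsay (1983a), the support points of $\hat Q$ are maxima of

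$$\langle \mathbf w,\mathbf f_\theta\rangle=\sum_{j=1}^K w_jf_\theta(y_j),\qquad w_j=n_j/f_{\hat Q}(y_j).$$

These weights depend on the estimator, so one wants a bound on the number of turning points that holds for every nonnegative $\mathbf w$. For the exponential family, Theorem 2.1 of Lindsay (1983b) gives such a bound on each parameter interval.

The only earlier proof of that theorem known to us is the original one. Lindsay and Roeder (1993) took up the associated uniqueness problem. Polyanskiy and Wu (2020) counted zeroes of the same derivative by complex analysis and obtained a different bound, in terms of the range of the data.

The original proof removes the weights one at a time by dividing and differentiating. Its divisors can vanish, and the resulting poles require three lemmas, a partition of the interval and a parity analysis at the endpoints of the pieces. We keep Lindsay's order of elimination but use divisors that are positive everywhere, so that none of this analysis is needed.

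The tool is a known fact of calculus, the l'Hospital rule for oscillation of Pinelis (2001); see also Kwong (2015, Theorem 3). Its monotone case goes back to Hardy, Littlewood and Pólya (1934, Theorem 148). We prove the form we need in a few lines, using the auxiliary function of Pinelis (2001, 2006), which was also studied by Yang (2014). Removing one exponential at each differentiation is the classical device behind Descartes' rule of signs for exponential sums. The contribution here is the observation that these two devices, applied to $1/\langle\mathbf w,\mathbf f_\theta\rangle$, give the whole theorem.

Section 2 states the theorem and explains the method. The complete proof is in the appendix. It uses nothing from Sections 3 and 4, which give an interpretation and an application.

**2. The main theorem.** Let $\nu$ be a nonzero sigma-finite measure on $\mathbb R$, and put

$$f_\theta(x)=e^{\theta x-\kappa(\theta)},\qquad e^{\kappa(\theta)}=\int e^{\theta x}\,d\nu(x),$$

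for $\theta$ in the interval $\Omega$ where the integral is finite. We use the standard fact that, in the interior of $\Omega$, this integral is analytic and may be differentiated repeatedly under the integral sign (Barndorff-Nielsen, 1978). Primes denote derivatives in $\theta$. Set

$$p_0(x)=1,\qquad p_k(x)=(x-y_1)\cdots(x-y_k),\qquad M(\theta)=E_\theta[p_K(X)].$$

Lindsay calls the functions $E_\theta[p_k(X)]$ *mixture polynomials*.

Fix an interval $(\alpha,\beta)\subset\Omega$, bounded or not. For a function $g$ on it, let $S(g)$ be the supremum of the integers $s\ge0$ for which there are points $t_0<\cdots<t_s$ with $g(t_{i-1})g(t_i)<0$ for $1\le i\le s$. If $g$ is analytic, $S(g)$ is its number of sign change zeroes, the zero function having none.

THEOREM 2.1 (Lindsay, 1983b). *Let $\mathbf w$ have nonnegative entries, and count sign changes on $(\alpha,\beta)\subset\Omega$.*

(a) *One has $S(\langle\mathbf w,\mathbf f'_\theta\rangle)\le K-1+S(M)$.*

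(b) *Let $1\le k\le K$. If $E_\theta[p_k(X)]$ and $E_\theta[p_{k-1}(X)(X-y_K)]$ are both nonnegative throughout $(\alpha,\beta)$, or both nonpositive throughout $(\alpha,\beta)$, then $S(\langle\mathbf w,\mathbf f'_\theta\rangle)\le k-1$.*

The original statement of (a) assumes that $M$ is not identically zero. The proof below does not need this, nor does it need the signs in (b) to be strict.

To see the method, suppose that $K\ge2$ and $w_K>0$. The positive function $\langle\mathbf w,\mathbf f_\theta\rangle$ has the same turning points as its reciprocal, which we write as

$$\frac vu=\frac{\int e^{\theta(x-y_1)}\,d\nu(x)}{\sum_{j=1}^K w_je^{\theta(y_j-y_1)}}.\tag{2.1}$$

Because $y_1$ is the smallest observation and the weights are nonnegative, both $u$ and $u'$ are positive. Under this condition $v/u$ has at most one more turning point than

$$\frac{v'}{u'}=\frac{\int (x-y_1)e^{\theta(x-y_2)}\,d\nu(x)}{\sum_{j=2}^K w_j(y_j-y_1)e^{\theta(y_j-y_2)}}.\tag{2.2}$$

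The denominator has lost a term, and its coefficients are still nonnegative. The numerator may now have zeroes, but we never divide by it. After $K-1$ such steps the ratio is a positive constant times $\int p_{K-1}(x)e^{\theta(x-y_K)}d\nu(x)$, whose derivative has the sign of $M$. This is part (a). Stopping after $k-1$ steps gives part (b).

**3. Geometric interpretation.** When $u>0$ and $u'>0$, the plane curve $\theta\mapsto(u,v)$ moves to the right in the right half-plane. The ray from the origin to the moving point has slope $v/u$, and the tangent has slope $v'/u'$. The ray reverses its rotation when the tangent line sweeps across the origin. As long as the curve bends one way, the intercept of the tangent on the vertical axis moves in one direction. Hence the curvature must change sign between any two reversals of the ray, and this is the step from (2.1) to (2.2).

EXAMPLE 3.1. Let $\nu$ be the standard normal distribution, $(\alpha,\beta)=\mathbb R$, and $(y_1,y_2)=(-a,a)$ with $a>0$. Then $M(\theta)=\theta^2+1-a^2$. For $\mathbf w=(1,1)$ we have $\langle\mathbf w,\mathbf f_\theta\rangle=2e^{-\theta^2/2}\cosh a\theta$, whose derivative has the sign of $a\tanh a\theta-\theta$. This odd function has slope $a^2-1$ at zero, and on $(0,\infty)$ it is strictly concave and tends to $-\infty$. It therefore changes sign once if $a\le1$ and three times if $a>1$. In both cases (a) is an equality.

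The example also explains the hypotheses. For $k=K=2$ the two functions in (b) coincide, yet there are three sign changes when $a>1$. So their common sign must be understood as fixed over the interval. For $a\le1$ and $\mathbf w=(-1,1)$, the function $2e^{-\theta^2/2}\sinh a\theta$ has both a minimum and a maximum, although $K-1+S(M)=1$. So weights of mixed sign cannot be allowed.

**4. Uniqueness.** We recall how Theorem 2.1 leads to the uniqueness result in Section 5 of Lindsay (1983b). We use the classical fact that a nontrivial combination of $r$ distinct real exponentials has at most $r-1$ real zeroes, counted with multiplicity. The following lemma is a standard instance of variation diminishing (Karlin, 1968).

LEMMA 4.1. *If $p_K$ does not vanish $\nu$-almost everywhere, then $M$ has at most $K$ distinct zeroes in the interior of $\Omega$.*

PROOF. Suppose that $\theta_0,\dots,\theta_K$ are distinct zeroes. Choose $c_0,\dots,c_K$, not all zero, so that $g(x)=\sum_ic_ie^{\theta_ix}$ vanishes at $y_1,\dots,y_K$. These zeroes of $g$ are simple and there are no others, so $gp_K$ has one strict sign away from them. But $\int gp_K\,d\nu=\sum_ic_ie^{\kappa(\theta_i)}M(\theta_i)=0$, a contradiction. □

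COROLLARY 4.2 (Lindsay, 1983b). *Suppose that $p_K$ does not vanish $\nu$-almost everywhere and that the likelihood has a finite maximum. Then at most one maximizer $\hat Q$ is concentrated on the interior of $\Omega$, and such a maximizer has at most $K$ support points.*

PROOF. By strict concavity of the logarithm, all maximizers have the same fitted values, and hence the same weights $w_j=n_j/f_{\hat Q}(y_j)$. Put $F(\theta)=\langle\mathbf w,\mathbf f_\theta\rangle$ and $n=\sum n_j$. Differentiating the log likelihood in the direction of a point mass gives $F\le n$. Since also $\int F\,d\hat Q=n$, every maximizer concentrated on the interior is concentrated on the set $T$ of interior points where $F=n$.

The function $F$ is not constant on the interior. Otherwise $\sum w_je^{\theta y_j}=ce^{\kappa(\theta)}$ with $c>0$, and applying $p_K(d/d\theta)$ would give $M\equiv0$, contrary to Lemma 4.1. As $F$ is analytic, $F'$ changes sign at each point of $T$ and between any two of them. Theorem 2.1(a) and Lemma 4.1 allow at most $2K-1$ sign changes, so $T$ has at most $K$ points.

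A nontrivial combination of at most $K$ exponentials cannot vanish at all of $y_1,\dots,y_K$. Thus the vectors $\mathbf f_\theta$, $\theta\in T$, are linearly independent, and the fitted values determine the masses. □

## APPENDIX

### PROOF OF THEOREM 2.1

We begin with the rule of Pinelis.

LEMMA A. *Let $u$ and $v$ be twice differentiable on $(\alpha,\beta)$, with $u>0$ and $u'>0$. Then*

$$S\big((v/u)'\big)\le 1+S\big((v'/u')'\big).$$

PROOF. The function $h=u\,(v'/u')-v$ satisfies

$$h=\frac{u^2}{u'}\Big(\frac vu\Big)',\qquad h'=u\Big(\frac{v'}{u'}\Big)',$$

so the claim is that $S(h)\le1+S(h')$. If $h$ alternates in sign at $t_0<\cdots<t_s$, then by the mean value theorem $h'$ takes the sign of $h(t_i)$ somewhere in $(t_{i-1},t_i)$, for $i=1,\dots,s$. Thus $S(h')\ge s-1$. □

We turn to the theorem. We may assume that $w_K>0$, because the bounds do not involve $\mathbf w$, and an alternation of signs at finitely many points survives a small increase in $w_K$. For $0\le m<K$ define

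$$A_m(\theta)=\sum_{j=1}^K w_jp_m(y_j)e^{\theta y_j},\qquad L_m(\theta)=\int p_m(x)e^{\theta x}\,d\nu(x),\qquad R_m=\frac{L_m}{A_m}.$$

Here $A_m>0$, since $p_m(y_j)$ is zero for $j\le m$ and positive for $j>m$.

For $1\le m<K$ take $u=e^{-\theta y_m}A_{m-1}>0$ and $v=e^{-\theta y_m}L_{m-1}$. From $p_m(x)=(x-y_m)p_{m-1}(x)$ we get

$$u'=e^{-\theta y_m}A_m>0,\qquad v'=e^{-\theta y_m}L_m.$$

Thus $v/u=R_{m-1}$ and $v'/u'=R_m$, and Lemma A gives $S(R'_{m-1})\le1+S(R'_m)$. Since $R_0=1/\langle\mathbf w,\mathbf f_\theta\rangle$, it follows that

$$S(\langle\mathbf w,\mathbf f'_\theta\rangle)=S(R_0')\le k-1+S(R'_{k-1}),\qquad 1\le k\le K.\tag{A.1}$$

By the quotient rule, $R'_{k-1}$ has the sign of

$$A_{k-1}L'_{k-1}-A'_{k-1}L_{k-1}=e^{\kappa(\theta)}\sum_{j=k}^K w_jp_{k-1}(y_j)e^{\theta y_j}\,E_\theta[p_{k-1}(X)(X-y_j)].\tag{A.2}$$

*Part* (a). For $k=K$ the sum (A.2) has a single term, a positive multiple of $M(\theta)$. So $S(R'_{K-1})=S(M)$, and (A.1) is the required bound.

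*Part* (b). The expectation $E_\theta[p_{k-1}(X)(X-y)]$ is an affine function of $y$. Each expectation in (A.2) therefore lies between its values at $y=y_k$ and $y=y_K$, which are the two functions in the hypothesis. The coefficients in (A.2) are nonnegative, so the sum is nonnegative throughout $(\alpha,\beta)$ or nonpositive throughout $(\alpha,\beta)$. Hence $S(R'_{k-1})=0$, and (A.1) gives the bound $k-1$. □
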